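# Lower Bounds and Fast Algorithms for Multiple Splitting with Overlapping Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of parallel rounds needed to minimize a sum of $K$ convex functions when each of $P$ processors can solve proximal subproblems involving a proper subset, or *block*, of the functions. The blocks may overlap. To each family of blocks we attach a number $\theta$, the value of a semidefinite program. If every function has an $L$-Lipschitz gradient and the starting point is within distance $R$ of a solution, we give a deterministic algorithm that finds an $\epsilon$-optimal solution in $O(\theta\sqrt{LR^2/\epsilon})$ rounds, plus an additive $O(\log\log K)$. We prove that the first term cannot be reduced by more than a factor $O(\sqrt{\log P})$. For blocks of size at most $r$ we prove a lower bound of order $\sqrt{(K-r)LR^2/(r\epsilon)}$, whatever the number of processors. Up to a constant factor and the additive term, our algorithm attains this bound whenever the blocks form a 2-design. We also obtain corresponding results for nonsmooth Lipschitz functions. The lower bounds hold in sufficiently high dimension, for all randomized algorithms whose number of oracle calls per round is bounded independently of the dimension.

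## 1. Introduction

Convex objectives are often assembled from pieces that can be handled separately, such as regularizers or the losses on different parts of a data set. This leads to the problem

$$\min_{x\in\mathbb R^d}\ F(x)\equiv\sum_{i=1}^K f_i(x).\tag{1.1}$$

The multiple splitting algorithms of Goldfarb and Ma [4] solve $K$ subproblems in parallel. Each subproblem keeps one $f_i$ and linearizes the others. If each $\nabla f_i$ is $L$-Lipschitz and $\|x_0-x^*\|\le R$, their fast algorithm has error at most $2(K-1)LR^2/(k+1)^2$ after $k$ iterations. We ask how far this can be improved if a subproblem may keep several of the functions. In the language of distributed computing, we ask how many rounds are saved by storing each function on several processors, and how the saving depends on where the copies are placed.

When each processor holds a single function, the order of the bound in [4] is known to be optimal. Arjevani and Shamir [1] proved this for algorithms satisfying a linear span condition, using a chain of quadratic terms divided between two groups of processors. Woodworth and Srebro [13] and Woodworth et al. [14] gave lower bounds for randomized algorithms with proximal access to individual functions.

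The closest work that allows overlap is that of Lee, Lin, Ma and Yang [5]. They consider strongly convex sums in which every machine receives a random share of the functions and an additional random sample. Their variance-reduced method saves a factor of about $\sqrt r$ in rounds, where $r$ is the number of functions per machine. They prove a lower bound for this random allocation and a structured class of first-order methods. The two bounds match up to logarithmic factors, which involve the number of machines. These results do not cover a prescribed placement, and they leave open whether a carefully chosen one can do better.

In this paper we treat an arbitrary family $\mathcal H$ of $P$ proper subsets that covers $\{1,\dots,K\}$. We define a parameter $\theta=\theta(\mathcal H)$ and show that, in high dimension, the number $\mathcal N(\epsilon)$ of rounds needed for smooth problems satisfies

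$$\frac{\theta}{240\sqrt{\ln 4P}}\sqrt{\frac{LR^2}{\epsilon}}-2\ \le\ \mathcal N(\epsilon)\ \le\ 11\,\theta\sqrt{\frac{LR^2}{\epsilon}}+2\lceil\log_2\log_2K\rceil .\tag{1.2}$$

For blocks of size at most $r$ we prove a second lower bound, which does not involve $P$ and so applies even when all $\binom Kr$ blocks are available. It is attained for every 2-design. Thus, up to constants and the additive terms in (1.2), **the best possible replacement for the factor $K-1$ in [4] is $(K-r)/r$**. For functions with Lipschitz constants $G_i$, where $\sum_iG_i^2\le G^2$, the same statements hold with $GR/\epsilon$ in place of $\sqrt{LR^2/\epsilon}$ and without the $\log\log K$ term. To our knowledge, no earlier bounds are nearly tight for every placement, or tight for every block size.

Our hard problems are built from network flows and are not quadratic. A processor may discover a constant fraction of one stage of the problem, but a convex threshold prevents it from learning anything about the next stage. This removes the dependence on $P$ in the second lower bound.

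Several ingredients come from earlier work. Hiding coordinates by a random rotation and a flat zone follows [13]; see also [12]. The weighted flow on subsets in Lemma 4.1 is modeled on the learning graphs of Belovs [3]. Our subproblems have the form used in DANE [9], and eigenvalue parameters related to $\theta$ occur in coordinate descent with arbitrary sampling [8]. Our algorithm uses the acceleration scheme of Monteiro and Svaiter [6], a correction step like Tseng's [11], and a doubly logarithmic initial phase like that of [10].

Section 2 defines the algorithms considered and the parameter $\theta$. Section 3 turns a network into a hard problem, and Section 4 constructs the networks. Sections 5 and 6 give algorithms for smooth and nonsmooth problems. Section 7 works out some examples, and Section 8 concludes.

## 2. A class of overlapping splitting algorithms

Throughout, $\mathcal H$ is a family of $P$ proper subsets of $\{1,\dots,K\}$ whose union is $\{1,\dots,K\}$, and $r:=\max_{T\in\mathcal H}|T|$. Hence $P\ge2$ and $1\le r<K$. We write $\mathbf 1$ for the vector of ones.

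**Assumption 2.1.** The functions $f_i:\mathbb R^d\to\mathbb R$ are convex, and $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. In addition, one of the following holds.

- *Smooth case:* each $\nabla f_i$ is $L$-Lipschitz.
- *Nonsmooth case:* each $f_i$ is $G_i$-Lipschitz, and $\sum_iG_i^2\le G^2$.

**Definition 2.2.** There is one processor for each $T\in\mathcal H$. A *query* by processor $T$ consists of a center $v\in\mathbb R^d$ and weights $\lambda_i\ge0$, $i\in T$. The answer is the point

$$\arg\min_x\ \sum_{i\in T}\lambda_if_i(x)+\tfrac12\|x-v\|^2,$$

together with the value and the least-norm subgradient of each $f_i$, $i\in T$, at that point.

An *$(N,M)$-algorithm* runs for $N$ rounds, and each processor makes at most $M$ queries per round. A query may be any measurable function of a shared random seed, all answers from earlier rounds, and the processor's own earlier answers in the current round. The output $\hat x$ is any measurable function of the seed and all the answers.

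We let $\mathcal N(\epsilon)$ be the least $N$ for which there is an $M$ with the following property: in every dimension, some $(N,M)$-algorithm achieves $F(\hat x)-F(x^*)\le\epsilon$ with probability greater than $1/2$ on every problem of the case considered.

Taking $\lambda=0$ evaluates gradients. One iteration of the algorithms in [4] takes two rounds with singleton blocks.

**Definition 2.3.** Let $\pi$ range over probability distributions on $\mathcal H$, and let each $\xi_T\in\mathbb R^K$ range over nonnegative vectors supported on $T$. We define $\theta\geq 0$ by

$$\theta^2:=\inf_{\pi,\xi}\ \lambda_{\max}\Big(\sum_{T\in\mathcal H}\pi_T(\xi_T-\mathbf 1)(\xi_T-\mathbf 1)^\top\Big).\tag{2.1}$$

**Lemma 2.4.** *The infimum in (2.1) is attained, and $1/K\le\theta^2\le K$. Moreover, $\theta$ is the maximum of $t$ over symmetric matrices $W$ and vectors $\nu_T$ satisfying*

$$\operatorname{tr}W=1,\qquad W\succeq\nu_T\nu_T^\top,\qquad\langle\nu_T,\mathbf 1\rangle\ge t,\qquad\nu_{T,i}\le0\ \ (i\in T),\qquad\text{for all }T\in\mathcal H.\tag{2.2}$$

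*Proof.* Take a minimizing sequence along which $\pi$ converges. The vectors $\xi_T$ with $\lim\pi_T>0$ are bounded. The remaining terms are positive semidefinite and can be dropped, so the infimum is attained. The choice $\xi_T=0$ gives $\theta^2\le K$. Every block misses an index, so the matrix in (2.1) has trace at least one and $\theta^2\ge1/K$.

Allowing several vectors for the same block does not lower (2.1), since replacing them by their mean decreases the matrix in the semidefinite order. We may therefore minimize over a convex set of matrices, and the minimax theorem gives

$$\theta=\max_{W\succeq0,\ \operatorname{tr}W=1}\ \min_{T\in\mathcal H}\ \operatorname{dist}\big(W^{1/2}\mathbf 1,\ W^{1/2}\mathbb R_+^T\big).$$

The distance to this cone is the maximum of $\langle\omega,W^{1/2}\mathbf 1\rangle$ over vectors $\omega$ in its polar with $\|\omega\|\le1$. The vectors $W^{1/2}\omega$ with $\|\omega\|\le1$ are exactly the vectors $\nu$ with $\nu\nu^\top\preceq W$. This gives (2.2). ∎

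## 3. A class of hard problems

**Definition 3.1.** A *network* is a finite directed graph with vertex set $V\cup\{o\}$, together with nonnegative edge flows $\varphi_1,\dots,\varphi_K$. No edge enters the root $o$. Let $D_i(w)$ be the inflow minus the outflow of $\varphi_i$ at $w$, and let $D(w):=(D_1(w),\dots,D_K(w))$. We require that $\mu(w):=\sum_iD_i(w)$, $w\in V$, be a probability distribution. The *cost* of the network is

$$C:=\sum_{w\in V\cup\{o\}}\|D(w)\|.$$

Let $V_T\subseteq V$ be the set of vertices reachable from $o$ along edges on which some $\varphi_i$ with $i\in T$ is positive. The network *obstructs* $\mathcal H$ if $\mu(V_T)\le1/4$ for all $T\in\mathcal H$.

Fix a network that obstructs $\mathcal H$. The numbers $\rho_i:=-D_i(o)$ are nonnegative and sum to one. Since $\|\rho\|=\|D(o)\|$, we can choose weights $m_w>0$, $w\in V$, with

$$m_w\ge\|D(w)\|+\tfrac43\|\rho\|\mu(w),\qquad\sum_wm_w\le\tfrac32C .$$

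We place $n:=N+2$ copies of the network in series and call them *stages*. Let $E$ be the space of arrays $y=(y_w^s)$, $1\le s\le n$, $w\in V$, with norm $\|y\|^2=\sum_{s,w}m_w(y^s_w)^2$. Put

$$z_0:=1,\qquad z_s:=\sum_w\mu(w)y^s_w,\qquad y^s_o:=z_{s-1},$$

and let $\mathcal D:=\{y:0\le y^s_w\le z_{s-1}\text{ for all }s,w\}$. For $1\le j\le n$ define

$$h_{i,j}(y):=\sum_{s=1}^j\sum_{(w,w')}\varphi_i(w,w')\,(y^s_w-y^s_{w'})_+\ -\ \frac{\rho_i}{3}(1-z_{j-1}),\tag{3.1}$$

where the inner sum is over edges. Let $h_i:=\max_jh_{i,j}$ on $\mathcal D$ and $h_i:=+\infty$ elsewhere. These functions are convex. The last term of (3.1) is the threshold: it keeps a stage inactive until the preceding stage has been sufficiently activated.

Let $y^*$ be the array of ones, and put $R_0^2:=\|y^*\|^2=n\sum_wm_w$. Let $\Pi_{k,T}$ be the coordinate projection that keeps the stages before $k$ and the vertices of $V_T$ in stage $k$.

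**Lemma 3.2.** *The functions $h_i$ have the following properties.*

*(a) $h_i\ge0$ and $h_i(y^*)=0$.*

*(b) $h_i(\Pi_{k,T}\,y)\le h_i(y)$ for all $y\in E$, $1\le k\le n$ and $i\in T\in\mathcal H$.*

*(c) There are affine functions $c_i\le h_i$ with $\sum_ic_i=\frac23-z_n+\frac13z_{n-1}$ and $\sum_i\|\nabla c_i\|^2\le R_0^2$.*

*Proof.* Part (a) holds because $h_{i,1}\ge0$, $y^*\in\mathcal D$, and all the $h_{i,j}$ vanish at $y^*$.

For (b) we may assume $y\in\mathcal D$. Let $y':=\Pi_{k,T}\,y$, with stage averages $z'_s$. Then $z_s'=z_s$ for $s<k$ and $z_s'=0$ for $s>k$. Also

$$0\le z'_k\le\mu(V_T)\,z_{k-1}\le z_{k-1}/4 .$$

It follows that $y'\in\mathcal D$.

Consider an edge $(w,w')$ of stage $k$ with $\varphi_i(w,w')>0$. If $w\in V_T\cup\{o\}$, then $w'\in V_T$ and the term of this edge is unchanged by the projection. Otherwise the term becomes zero. Hence $h_{i,j}(y')\le h_{i,j}(y)$ for $j\le k$.

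Beyond stage $k$, only the edges leaving the root of stage $k+1$ contribute at $y'$. For $j>k$ we therefore have

$$h_{i,j}(y')-h_{i,k}(y')=\rho_iz_k'+\frac{\rho_i}3(z'_{j-1}-z_{k-1})\le\frac{\rho_i}3(4z_k'-z_{k-1})\le0 .$$

This proves (b).

For (c), remove the positive parts from $h_{i,n}$ to obtain

$$c_i(y):=\sum_{s=1}^n\Big(\rho_iz_{s-1}-\sum_{w\in V}D_i(w)y^s_w\Big)-\frac{\rho_i}3(1-z_{n-1}).$$

The sum over $i$ telescopes to the stated expression. The coefficient of $y^s_w$ in $c_i$ is $-D_i(w)+t_s\rho_i\mu(w)$, where $t_s\in\{0,1,\frac43\}$. As a vector indexed by $i$, it has norm at most $m_w$. Thus $\sum_i\|\nabla c_i\|^2\le\sum_{s,w}m_w^2/m_w=R_0^2$. ∎

Part (b) says that a processor which knows the first $k-1$ stages cannot see beyond stage $k$. We now extend this to algorithms that may query arbitrary points.

**Theorem 3.3.** *Suppose that a network of cost $C$ obstructs $\mathcal H$. For all $N$ and $M$, all sufficiently large $d$, and every $(N,M)$-algorithm in $\mathbb R^d$, there is a smooth problem on which*

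$$F(\hat x)-F(x^*)\ge\frac{LR^2}{32\,C^2(N+2)^2}$$

*with probability at least $1/2$. Likewise, there is a nonsmooth problem on which*

$$F(\hat x)-F(x^*)\ge\frac{GR}{4\,C(N+2)}$$

*with probability at least $1/2$. In both problems the $f_i$ have a common minimizer.*

*Proof.* Translating and rescaling a problem preserves the class of algorithms. We may therefore take $x_0=0$ and use convenient values of $L$, $G$ and $R$. We identify $E$ with a standard Euclidean space through the coordinates $\sqrt{m_w}\,y^s_w$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to these coordinates.

*The functions.* For $\kappa>0$ put $G_i:=\|\nabla c_i\|+\kappa$ and $G_0^2:=\sum_iG_i^2$. By Lemma 3.2(c) and $R_0^2\le\frac32nC$, we can choose $\kappa$ so small that

$$K\kappa R_0\le\tfrac16,\qquad G_0R_0\le2nC.\tag{3.2}$$

Next choose $\delta>0$ so that $\delta\|q\|_1\le\kappa/2$ whenever $q$ is one of $\nabla c_1,\dots,\nabla c_K,\nabla z_{n-1},\nabla z_n$. Let $U:E\to\mathbb R^d$ be a uniformly random linear isometry, independent of the seed. Define

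$$\hat h_i(x):=\inf_{y,t}\big\{h_i(y)+\kappa(t-R_0)_+\ :\ t\ge\|x\|,\ \|U^\top x-y\|_\infty\le\delta t\big\},\tag{3.3}$$

$$f_i(x):=\inf_{x'}\ \big\{\hat h_i(x')+\omega_i(x-x')\big\}.$$

In the smooth case $\omega_i:=G_0^2\|\cdot\|^2$, and in the nonsmooth case $\omega_i:=G_i\|\cdot\|$. The function $\hat h_i$ is finite, convex and nonnegative, and it vanishes at $Uy^*$. The same is true of $f_i$. Assumption 2.1 holds with $R=R_0$, and with $L=2G_0^2$ or $G=G_0$ respectively.

*One query.* Consider a query with center $v$ made by processor $T$ in round $k$. Call a column of $U$ *visible* if its coordinate is kept by $\Pi:=\Pi_{k,T}$, and *hidden* otherwise. Let $Z$ be the span of the visible columns, let $v^\perp$ be the component of $v$ orthogonal to $Z$, and put $Z':=Z+\mathbb Rv$. Call the query *good* if $|\langle u,v\rangle|\le\delta\|v^\perp\|$ for every hidden column $u$.

Define $\tilde h_i$ as in (3.3), but with the weaker constraint $\|\Pi(U^\top x-y)\|_\infty\le\delta t$. Then $\tilde h_i\le\hat h_i$, and $\tilde h_i$ depends on $U$ only through the visible columns. The *ideal answer* is the answer to the query for the functions on $Z'$ given by

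$$x\mapsto\inf_{x'\in Z'}\ \big\{\tilde h_i(x')+\omega_i(x-x')\big\},\qquad i\in T.\tag{3.4}$$

It is determined by the query and the visible columns.

We claim that a good query receives the ideal answer. Let $i\in T$ and $x\in Z'$. Every hidden coordinate of $U^\top x$ is at most $\delta\|x\|$ in absolute value. Hence, if $(y,t)$ is feasible for $\tilde h_i(x)$, then $(\Pi y,t)$ is feasible for $\hat h_i(x)$. By Lemma 3.2(b), $\hat h_i=\tilde h_i$ on $Z'$.

Let $Q$ be the orthogonal projection onto $Z'$. It preserves the visible coordinates and does not increase norms. Thus, for every $x\in\mathbb R^d$,

$$\hat h_i(Qx)=\tilde h_i(Qx)\le\tilde h_i(x)\le\hat h_i(x).$$

Consequently $f_i(Qx)\le f_i(x)$, and the restriction of $f_i$ to $Z'$ is (3.4). Since $v\in Z'$, the minimizer in Definition 2.2 lies in $Z'$. At that point, every subgradient in $Z'$ of the restriction is a subgradient of $f_i$, and $Q$ maps every subgradient of $f_i$ to a subgradient of the restriction. So the least-norm subgradients agree, and the claim follows.

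*All queries.* Run the algorithm with ideal answers. In this run, each query is determined by the seed and the columns visible to it, because every column visible in an earlier round is visible to it. Conditional on these, each hidden column is uniform on the unit sphere of $Z^\perp$. By Chebyshev's inequality, it violates goodness with probability at most $1/(\delta^2(d-\dim E))$. The same estimate applies to the output, with stages $1,\dots,N$ regarded as visible.

There are at most $NPM$ queries. For large $d$, a union bound shows that with probability at least $1/2$ all of them, and the output, are good. On this event the ideal run coincides with the true run, by induction on the queries. The forms $z_{n-1}$ and $z_n$ involve only stages $N+1$ and $N+2$, so

$$|z_{n-1}(U^\top\hat x)|\le\tfrac\kappa2\|\hat x\|,\qquad|z_n(U^\top\hat x)|\le\tfrac\kappa2\|\hat x\|.\tag{3.5}$$

*The error.* For $(y,t)$ feasible in (3.3) we have $h_i(y)\ge c_i(U^\top x)-\kappa t/2$. Hence

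$$\hat h_i(x)\ge\ell_i(x):=c_i(U^\top x)+\tfrac\kappa2\|x\|-\kappa R_0 .$$

The function $\ell_i$ is $G_i$-Lipschitz. Therefore $f_i\ge\ell_i$ in the nonsmooth case, and $f_i\ge\ell_i-G_i^2/(4G_0^2)$ in the smooth case. Lemma 3.2(c), (3.2) and (3.5) give $\sum_i\ell_i(\hat x)\ge1/2$.

Since $\min F=0$, the error is at least $1/2=GR/(2G_0R_0)$ in the nonsmooth case and at least $1/4=LR^2/(8G_0^2R_0^2)$ in the smooth case. Now use (3.2), and fix a value of $U$ for which the event has probability at least $1/2$ over the seed. ∎

## 4. Lower bounds for overlapping splitting algorithms

It remains to find obstructing networks of small cost.

**Lemma 4.1.** *Some network of cost at most $13\sqrt{r/(K-r)}$ obstructs $\mathcal H$.*

*Proof.* Suppose first that there are $J\ge4$ disjoint groups of $q$ indices such that every block meets at most $J/4$ of the groups. Join the root to $J$ leaves, one for each group. On the edge to a leaf, let each index of its group carry flow $1/(Jq)$. This *star network* obstructs $\mathcal H$, and its cost is

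$$(Jq)^{-1/2}+q^{-1/2}\le\tfrac32\,q^{-1/2}.\tag{4.1}$$

If $r\le K/4$, take $J=4r$ and $q=\lfloor K/(4r)\rfloor\ge K/(8r)$. The cost is then at most $\sqrt{18r/K}$.

Now let $r>K/4$, and put

$$m:=\min\Big\{K,\ \Big\lceil\frac{K\ln4}{K-r}\Big\rceil\Big\}\le\frac{2.4\,K}{K-r}\le\frac{9.6\,r}{K-r}.$$

The vertices are the subsets $S\subseteq\{1,\dots,K\}$ with $|S|\le m$, and the root is the empty set. For $|S|=l$ and $i\in S$, let $\varphi_i$ carry $1/(l\binom Kl)$ on the edge from $S\setminus\{i\}$ to $S$.

A set of size $l$ has total inflow $1/\binom Kl$ if $l>0$, and total outflow $1/\binom Kl$ if $l<m$. Hence $\mu$ is uniform on the sets of size $m$. Only subsets of $T$ belong to $V_T$. Thus $\mu(V_T)=0$ if $m=K$, and otherwise

$$\mu(V_T)\le(r/K)^m\le e^{-m(K-r)/K}\le1/4 .$$

At a set of size $l$, the inflow is divided equally among $l$ indices and the outflow among the other $K-l$ indices. Therefore

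$$C\le\sum_{l=1}^m\frac1{\sqrt l}+\sum_{l=0}^{m-1}\frac1{\sqrt{K-l}}\le4\sqrt m\le13\sqrt{\frac r{K-r}} .\qquad∎$$

For a general family we move a smooth distribution on $\mathbb R^K$ in the direction $\mathbf 1$, with $\varphi_i$ responsible for the motion in coordinate $i$. The vectors $\nu_T$ in (2.2) certify that no single block can carry out this motion.

**Lemma 4.2.** *Some network of cost at most $42\sqrt{\ln4P}/\theta$ obstructs $\mathcal H$.*

*Proof.* Take an optimal solution of (2.2). Replace $W$ by $(W+I/K)/2$ and each $\nu_T$ by $\nu_T/\sqrt2$. Then $W\succ0$, $\operatorname{tr}W=1$, and

$$\nu_T^\top W^{-1}\nu_T\le1,\qquad\|\nu_T\|\le1,\qquad\langle\nu_T,\mathbf 1\rangle\ge\theta/\sqrt2,\qquad\nu_{T,i}\le0\ \ (i\in T).$$

Let $\gamma$ be the density of the centered Gaussian distribution with covariance $W^{-1}$. Since $\nabla\gamma(w)=-\gamma(w)Ww$, we have $\int\|\nabla\gamma\|\le\sqrt{\operatorname{tr}W}=1$.

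Put $\psi(w):=\max_T|\langle\nu_T,w\rangle|$ and $B:=\sqrt{2\ln4P}$. The function $\psi$ is 1-Lipschitz, and the set $\{\psi>B\}$ has Gaussian measure at most $2Pe^{-B^2/2}=1/2$. So the function $\gamma\cdot\min\{1,(B+1-\psi)_+\}$ has integral at least $1/2$, and the norm of its gradient has integral at most $2$. After cutting it off at a large radius, mollifying and normalizing, we obtain a smooth, compactly supported probability density $p$ with

$$\operatorname{supp}p\subseteq\{\psi<B+2\},\qquad\int\|\nabla p\|<5 .$$

Let $\Lambda:=2\sqrt2(B+2)/\theta$ and $\eta:=\Lambda/m$, where $m$ is a large integer. Let $p_\eta$ be the probability distribution on the lattice $\eta\mathbb Z^K$ that is proportional to $p$.

Send flow $p_\eta(w)$ from the root to each lattice point $w$, divided equally among $\varphi_1,\dots,\varphi_K$. From $w$, send this flow along the path with successive steps $\eta e_1,\dots,\eta e_K$, repeated $m$ times, where $e_i$ is the $i$th unit vector. Assign the steps in direction $e_i$ to $\varphi_i$. Only finitely many lattice points are used, and they form $V$. We have $\mu(w)=p_\eta(w-\Lambda\mathbf 1)$.

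A step in direction $e_i$ with $i\in T$ does not increase $\langle\nu_T,w\rangle$. Hence $\langle\nu_T,w\rangle<B+2$ on $V_T$. On the support of $\mu$, however,

$$\langle\nu_T,w\rangle>\Lambda\theta/\sqrt2-(B+2)=B+2 .$$

Thus $\mu(V_T)=0$ for all $T\in\mathcal H$.

To bound the cost, write $s_i:=\eta(e_1+\dots+e_i)$ and $s_0:=0$. Then

$$D_i(w)=\frac{p_\eta(w)}K+\sum_{j=0}^{m-1}\big[p_\eta(w-j\eta\mathbf 1-s_i)-p_\eta(w-j\eta\mathbf 1-s_{i-1})\big].$$

By the triangle inequality and the translation invariance of the lattice,

$$C\le\frac2{\sqrt K}+m\sum_{w\in\eta\mathbb Z^K}\Big\|\big(p_\eta(w-s_i)-p_\eta(w-s_{i-1})\big)_{i=1}^K\Big\| .$$

We have $p(w-s_i)-p(w-s_{i-1})=-\eta\,\partial_ip(w)+O(\eta^2)$ uniformly in $w$. So the last term tends to $\Lambda\int\|\nabla p\|$ as $m\to\infty$. For large $m$, the bounds $\theta\le\sqrt K$ and $P\ge2$ give

$$C\le\frac2\theta+5\Lambda\le\frac{42\sqrt{\ln4P}}\theta.\qquad∎$$

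Combining these two lemmas with Theorem 3.3 proves our main lower bound.

**Theorem 4.3.** *Let*

$$\underline\theta:=\max\Big\{\frac{\theta}{42\sqrt{\ln4P}},\ \frac1{13}\sqrt{\frac{K-r}r}\Big\}.$$

*Then $\mathcal N(\epsilon)\ge\underline\theta\sqrt{LR^2/(32\epsilon)}-2$ in the smooth case, and $\mathcal N(\epsilon)\ge\underline\theta\,GR/(4\epsilon)-2$ in the nonsmooth case.*

**Remark 4.4.** The dimension required depends on $\mathcal H$, $N$ and $M$, and it can be exponential in $K$ or larger. Some dependence on $M$ is unavoidable: in fixed dimension, a sufficiently large $M$ permits a grid search in one round.

## 5. A fast overlapping splitting algorithm

Let $(\pi,\xi)$ attain (2.1). We write $\mathbb E$ for the $\pi$-weighted average over blocks; the algorithms do no sampling.

The matrix in (2.1) equals $\operatorname{Cov}(\xi)+(\mathbb E\xi-\mathbf 1)(\mathbb E\xi-\mathbf 1)^\top$, so each of these two terms has norm at most $\theta^2$. Divide coordinate $i$ of every $\xi_T$ by $\max\{1,\mathbb E\xi_{T,i}\}$. This increases neither norm, and afterwards

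$$b:=\mathbf 1-\mathbb E\xi\ge0,\qquad\|b\|\le\theta,\qquad\operatorname{Cov}(\xi)\preceq\theta^2I.\tag{5.1}$$

For a $K$-tuple $g=(g_1,\dots,g_K)$ of vectors, we write $\|g\|^2=\sum_i\|g_i\|^2$ and use the corresponding inner product. Given a point $v$, a tuple $g$ and a step size $\tau>0$, processor $T$ computes

$$x_T:=\arg\min_x\ \sum_{i=1}^K\big[\xi_{T,i}f_i(x)+(1-\xi_{T,i})\langle g_i,x\rangle\big]+\frac1{2\tau}\|x-v\|^2\tag{5.2}$$

with a single query. The subproblems of [4] are the case in which $\xi_T$ is a unit vector and $g_i=\nabla f_i(v)$. Define

$$\bar x:=\mathbb Ex_T,\qquad\Delta_i:=\mathbb E\,\xi_{T,i}(x_T-\bar x),\qquad\sigma^2:=\mathbb E\|x_T-\bar x\|^2 .$$

**Lemma 5.1.** *We have $\|\Delta\|\le\theta\sigma$. Moreover, there are $s_{T,i}\in\partial f_i(x_T)$ such that, for all $u$,*

$$\mathbb E\sum_i\xi_{T,i}\langle s_{T,i},x_T-u\rangle=\Big\langle\frac{v-\bar x}\tau-\sum_ib_ig_i,\ \bar x-u\Big\rangle-\frac{\sigma^2}\tau+\langle g,\Delta\rangle.\tag{5.3}$$

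*Proof.* For any tuple $p$, the Cauchy–Schwarz inequality and (5.1) give

$$\langle p,\Delta\rangle=\mathbb E\Big\langle\sum_i(\xi_{T,i}-\mathbb E\xi_{T,i})p_i,\ x_T-\bar x\Big\rangle\le\theta\|p\|\sigma .$$

This proves the first statement. The optimality condition for (5.2) is

$$\sum_i\xi_{T,i}s_{T,i}=\frac{v-x_T}\tau-\sum_i(1-\xi_{T,i})g_i .$$

Take its inner product with $(x_T-\bar x)+(\bar x-u)$ and average to obtain (5.3). ∎

The next lemma shows that $\bar x$ behaves like a proximal point of the whole sum $F$.

**Lemma 5.2.** *In the smooth case, let $p_i:=\nabla f_i(\bar x)$ and*

$$\zeta:=\frac{v-\bar x}\tau+\sum_ib_i(p_i-g_i).\tag{5.4}$$

*Then, for all $u$,*

$$F(u)\ge F(\bar x)+\langle\zeta,u-\bar x\rangle+\frac1{4L}\sum_i\|\nabla f_i(u)-p_i\|^2-\frac{\tau\theta^2}4\|p-g\|^2.\tag{5.5}$$

*Proof.* By [7, Theorem 2.1.5], for all $x$ and $x'$,

$$f_i(x')\ge f_i(x)+\langle\nabla f_i(x),x'-x\rangle+\frac1{2L}\|\nabla f_i(x')-\nabla f_i(x)\|^2 .$$

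Apply this with $(x',x)=(u,x_T)$ and with $(x',x)=(x_T,\bar x)$. Adding the results gives

$$f_i(u)\ge f_i(\bar x)+\langle s_{T,i},u-x_T\rangle+\langle p_i,x_T-\bar x\rangle+\frac1{4L}\|\nabla f_i(u)-p_i\|^2 .$$

We also have

$$f_i(u)\ge f_i(\bar x)+\langle p_i,u-\bar x\rangle+\frac1{4L}\|\nabla f_i(u)-p_i\|^2 .$$

Combine these inequalities with weights $\pi_T\xi_{T,i}$ and $b_i$, which sum to one for each $i$. Summing over $i$ and using (5.3), we obtain (5.5) with $\sigma^2/\tau+\langle p-g,\Delta\rangle$ in place of its last term. Finally,

$$\frac{\sigma^2}\tau+\langle p-g,\Delta\rangle\ge\frac{\sigma^2}\tau-\theta\sigma\|p-g\|\ge-\frac{\tau\theta^2}4\|p-g\|^2.\qquad∎$$

> **Algorithm 1: Fast overlapping splitting.** Set $w_0=x_0$ and $A_0=1/(KL)$. For $k=0,1,\dots$:
>
> - Set $a_k:=\sqrt{A_k/(3\theta^2L)}$, $A_{k+1}:=A_k+a_k$ and $\tau:=a_k^2/A_{k+1}$.
> - Set $v:=(A_kx_k+a_kw_k)/A_{k+1}$ and $g_i:=\nabla f_i(x_k)$.
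> - Solve (5.2) for all blocks in parallel, and set $x_{k+1}:=\bar x$.
> - Compute $\zeta$ by (5.4), and set $w_{k+1}:=w_k-a_k\zeta$.

The gradients $p_i$ of one iteration are the gradients $g_i$ of the next. Hence $x_k$ is available after $2k$ rounds, with one query per processor in each round.

**Theorem 5.3.** *Let $k_0:=\lceil\log_2\log_2K\rceil$. In the smooth case, Algorithm 1 satisfies*

$$F(x_k)-F(x^*)\le\frac{27\,\theta^2LR^2}{(k-k_0+1)^2}\qquad\text{for all }k\ge k_0 .$$

*Consequently $\mathcal N(\epsilon)\le2\theta\sqrt{27LR^2/\epsilon}+2k_0$.*

*Proof.* Write $\varepsilon_k:=F(x_k)-F(x^*)$, $a:=a_k$ and $e:=\sum_ib_i(p_i-g_i)$. By (5.1), $\|e\|\le\theta\|p-g\|$.

Multiply (5.5) at $u=x_k$ by $A_k$, multiply it at $u=x^*$ by $a$, and add. We have $\nabla f_i(x_k)=g_i$ and

$$A_kx_k+ax^*-A_{k+1}x_{k+1}=a^2(\zeta-e)+a(x^*-w_k).$$

It follows that

$$A_k\varepsilon_k-A_{k+1}\varepsilon_{k+1}\ge a^2\langle\zeta,\zeta-e\rangle+a\langle\zeta,x^*-w_k\rangle+\Big(\frac{A_k}{4L}-\frac{a^2\theta^2}4\Big)\|p-g\|^2 .$$

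Since $\langle\zeta,\zeta-e\rangle\ge\frac12\|\zeta\|^2-\frac12\|e\|^2$, the right side is at least

$$\tfrac12\|w_{k+1}-x^*\|^2-\tfrac12\|w_k-x^*\|^2+\Big(\frac{A_k}{4L}-\frac{3a^2\theta^2}4\Big)\|p-g\|^2 .$$

The last coefficient is zero by the choice of $a$. Hence $A_k\varepsilon_k+\frac12\|w_k-x^*\|^2$ is nonincreasing. As $\varepsilon_0\le KLR^2/2$, we get $\varepsilon_k\le R^2/A_k$.

The numbers $\alpha_k:=3\theta^2LA_k$ satisfy $\alpha_{k+1}=\alpha_k+\sqrt{\alpha_k}$, and $\alpha_0\ge K^{-2}$ by Lemma 2.4. From $\alpha_{k+1}\ge\sqrt{\alpha_k}$ we obtain $\alpha_{k_0}\ge1/4$. Once $\alpha_k\ge1/9$, we have $\sqrt{\alpha_{k+1}}\ge\sqrt{\alpha_k}+1/3$. Thus $\alpha_k\ge(k-k_0+1)^2/9$ for $k\ge k_0$, which proves the theorem. ∎

Theorems 4.3 and 5.3 together give (1.2).

## 6. An overlapping splitting algorithm for nonsmooth problems

In [4], nonsmooth functions are smoothed first. Here smoothing would change the block subproblems, so we keep the original functions and treat the $g_i$ as multipliers. Let $\tau:=R/(\sqrt2\,\theta G)$ and $\eta:=1/(2\tau\theta^2)$.

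> **Algorithm 2: Nonsmooth overlapping splitting.** Set $v=x_0$ and $g=0$. Repeat $k$ times:
>
> - Solve (5.2) for all blocks in parallel, and form $\bar x$ and $\Delta$.
> - For each $i$ with $b_i>0$, compute $y_i:=\arg\min_y\ f_i(y)-\langle g_i,y\rangle+\frac{\eta b_i}2\|y-\bar x\|^2$. If $b_i=0$, set $y_i:=\bar x$. Put $\delta_i:=b_i(y_i-\bar x)$.
> - Replace $v$ by $v^+:=\bar x+\tau\eta\sum_ib_i\delta_i$, and replace $g$ by $g^+:=g-\eta(\Delta+\delta)$.
>
> Output the average $\hat x$ of the $k$ points $\bar x$.

Each iteration takes two rounds, with at most $r$ queries per processor in each round.

**Theorem 6.1.** *In the nonsmooth case, Algorithm 2 satisfies $F(\hat x)-F(x^*)\le\sqrt2\,\theta GR/k$. Consequently $\mathcal N(\epsilon)\le2\sqrt2\,\theta GR/\epsilon+2$.*

*Proof.* Consider one iteration. If $b_i>0$, then $g_i-\eta\delta_i\in\partial f_i(y_i)$. The point

$$x^i:=\bar x+\Delta_i+\delta_i=\mathbb E\,\xi_{T,i}x_T+b_iy_i$$

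is a convex combination of the points $x_T$ and $y_i$. Convexity and (5.3) give

$$\sum_if_i(x^i)-F(x^*)\le\frac1\tau\langle v-v^+,\bar x-x^*\rangle+\langle g,\Delta+\delta\rangle-\frac{\sigma^2}\tau-\eta\|\delta\|^2 .$$

Since $\|v^+-\bar x\|\le\tau\eta\theta\|\delta\|$, we have

$$\frac1\tau\langle v-v^+,\bar x-x^*\rangle\le\frac{\|v-x^*\|^2-\|v^+-x^*\|^2}{2\tau}+\frac\eta4\|\delta\|^2 .$$

Let $p_i\in\partial f_i(\hat x)$, so that $\|p\|\le G$. Using $\|\Delta+\delta\|^2\le3\theta^2\sigma^2+\frac32\|\delta\|^2$, we get

$$\langle g-p,\Delta+\delta\rangle\le\frac{\|g-p\|^2-\|g^+-p\|^2}{2\eta}+\frac{3\sigma^2}{4\tau}+\frac{3\eta}4\|\delta\|^2 .$$

Adding the last three displays yields

$$\sum_i\big[f_i(x^i)-\langle p_i,x^i-\bar x\rangle\big]-F(x^*)\le\frac{\|v-x^*\|^2-\|v^+-x^*\|^2}{2\tau}+\frac{\|g-p\|^2-\|g^+-p\|^2}{2\eta}.$$

The bracket is at least $f_i(\hat x)+\langle p_i,\bar x-\hat x\rangle$, and $\bar x-\hat x$ sums to zero over the iterations. Summing over the iterations therefore gives

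$$k\,\big(F(\hat x)-F(x^*)\big)\le\frac{R^2}{2\tau}+\frac{G^2}{2\eta}=\sqrt2\,\theta GR.\qquad∎$$

## 7. Examples

We call $\mathcal H$ a *2-design* if all blocks have size $r$, all indices lie in equally many blocks, and all pairs of indices lie in equally many blocks. The family of all $r$-element subsets is an example.

**Corollary 7.1.** *Let $\mathcal H$ be a 2-design with $1\le r<K$, and put $\beta:=\sqrt{(K-r)/r}$. In the smooth case,*

$$\frac\beta{74}\sqrt{\frac{LR^2}\epsilon}-2\ \le\ \mathcal N(\epsilon)\ \le\ 15\,\beta\sqrt{\frac{LR^2}\epsilon}+2\lceil\log_2\log_2K\rceil .$$

*In the nonsmooth case,*

$$\frac{\beta\,GR}{52\,\epsilon}-2\ \le\ \mathcal N(\epsilon)\ \le\ \frac{4\beta\,GR}\epsilon+2 .$$

*The lower bounds hold for every family whose blocks have size at most $r$.*

*Proof.* Let $\pi$ be uniform, and let $\xi_T$ be $K/r$ times the indicator vector of $T$. Then $\mathbb E\xi=\mathbf 1$. The matrix $\operatorname{Cov}(\xi)$ has diagonal entries $\beta^2$ and equal off-diagonal entries, and it annihilates $\mathbf 1$. Its nonzero eigenvalue is therefore $K\beta^2/(K-1)$, so $\theta^2\le2\beta^2$. Now apply Theorems 4.3, 5.3 and 6.1. ∎

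The following examples concern the smooth case and ignore the additive terms.

**Leaving one function out.** Suppose that the only blocks are $\{1\}$ and $\{2,\dots,K\}$. FISTA [2] then takes $O(\sqrt{LR^2/\epsilon})$ rounds. This order is optimal by Theorem 4.3, since $W=\frac12(e_1e_1^\top+e_2e_2^\top)$ in (2.2) shows that $\theta^2\ge1/2$. If all $K$ blocks of size $K-1$ are available, Corollary 7.1 shows that the optimal number of rounds is of order $\sqrt{LR^2/(K\epsilon)}$. Averaging the $K$ subproblems thus saves a further factor $\sqrt K$.

**Equal storage, different placements.** Let $q\ge8$ be a prime power, $K=q^2+q+1$ and $r=q+1$. The $K$ lines of a projective plane of order $q$ form a 2-design. For this placement the optimal number of rounds is of order $K^{1/4}\sqrt{LR^2/\epsilon}$.

Now arrange the indices on a cycle and take the $K$ windows of $r$ consecutive indices as blocks. The number of processors and the storage are the same as before. Choose eight disjoint arcs of length $\lfloor K/8\rfloor\ge r$. Each window meets at most two of them, so the star network in (4.1) obstructs the family at cost $O(K^{-1/2})$. By Theorem 3.3, order $K^{1/2}\sqrt{LR^2/\epsilon}$ rounds are necessary. This placement gains at most a constant factor over the algorithm of [4], which uses no overlap.

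## 8. Conclusions

We have shown that one semidefinite parameter determines the high-dimensional round complexity of multiple splitting for every family of blocks, up to a factor $O(\sqrt{\log P})$ and the additive terms in (1.2). For 2-designs the logarithmic factor is absent, and no placement with the same block size is better by more than a constant factor and those additive terms.

We have not determined whether the factor $\sqrt{\log P}$ can be removed for all families, or whether the additive $\log\log K$ term is necessary. The numerical constants are not optimized. Finally, our bounds count rounds only and do not account for the cost of solving a block subproblem.
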